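\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,dsfont}
\newcommand{\bm}[1]{\boldsymbol{#1}}
\newcommand{\tr}{{\sf T}}
\newcommand{\one}{\mathds{1}}
\newcommand{\TA}{{\rm TA}}
\newcommand{\Foo}{\bm F_{\rm oo}}
\newcommand{\Ho}{\bm H_{\rm o}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}
\title{A Short Proof of the Main Theorem on the Structured Kalman Filter for Homogeneous Atomic Clock Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this note, we give a short proof of the main theorem of Yan, Kawaguchi, Yano, Hanado, and Ishizaki on their structured Kalman filter for an equally weighted ensemble of identical atomic clocks.
A finite-horizon cost, built from the squared mean and the variance of atomic time, is convex in the transformation matrix of the filter.
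The zero matrix minimizes it if the initial errors of the clocks are uncorrelated and have a common mean and covariance.
The proof rests on the observation that the transformation matrix only adds to the atomic time a linear combination of innovations, which under this assumption is centered and uncorrelated with the rest.
It needs no closed-loop transition matrices, no covariance propagation, and no Gaussianity.
We also prove that, in exact arithmetic, the zero matrix reproduces the time scale of the conventional Kalman filter (CKF) started from a scalar covariance matrix, so the note is self-contained.
\end{abstract}

\IEEEPARstart{A}{} time scale is generated from a group of atomic clocks by averaging their readings and subtracting a prediction of the deviation of that average from ideal time.
The deviation of each clock is well described by a linear stochastic model \cite{zucca}, which makes the Kalman filter a natural predictor \cite{galleani}.
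However, only differences between clocks can be measured.
The model is therefore undetectable, and the error covariance of the conventional Kalman filter (CKF) diverges.
Ways of reducing this covariance have been studied for a long time \cite{brown,greenhall}.

Yan \emph{et al.} \cite{yan} introduced a structured Kalman filter for identical clocks, which filters only the observable state and contains a free transformation matrix $\varGamma$.
Their main result \cite[Theorem~2]{yan} is that a mean--variance cost of the generated time is convex in $\varGamma$, and that $\varGamma=0$ is optimal under a symmetry assumption on the initial error.
Their proof forms products of closed-loop matrices, each of which depends on $\varGamma$.
An induction, deferred to another reference, shows that the relevant parts of these products are affine in $\varGamma$.
The products are then expanded into exponentially many terms to show that the cost has no linear part.
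Later work compares CKF with the algorithm of Japan Standard Time \cite{yanjst}, and removes the diverging part of CKF for nonidentical clocks \cite{ishizaki} and for clocks of mixed orders \cite{dey}.
We are not aware of another proof of the main result of \cite{yan}.

In this note, we prove that result by following the random errors instead of their covariances.
The innovations are driven by clock differences and measurement noise, and they do not involve $\varGamma$.
This gives convexity.
The average of identical clocks is uncorrelated with their differences, and this gives optimality when the initial error has the same property and its differences have mean zero.
The ideas behind both steps are classical.
Writing estimators as a nominal one plus a linear function of its innovations is familiar from observer parametrization \cite{goodwin}, and the second step is the covariance criterion for minimum-variance unbiased estimation \cite{lehmann}.
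Error recursions of the kind we use already appear in \cite[proof of Theorem~1]{yan} and \cite[Theorem~2]{yanjst}.
Our contribution is to show that the whole theorem can be read off from them.

\noindent\textbf{Notation}~The Kronecker product, transpose, and Moore--Penrose inverse are written $\otimes$, $(\cdot)^\tr$, and $(\cdot)^\dagger$.
The identity matrix of size $m$ is $I_m$, and $\one_m$ is the column of $m$ ones.
Mean and variance are written $\mathbb E$ and $\mathbb V$.
Two random vectors are uncorrelated if their cross-covariance matrix is zero.
Linear functions of random vectors always have deterministic coefficients and no constant term.

\section{Preliminaries and Problem}
As in \cite{yan}, an ensemble of $m\geq2$ identical clocks of order $n$ is modeled by
\begin{equation}\label{eq:model}
\left\{\begin{aligned}
\bm x[k+1]&=\bm F\bm x[k]+\bm v[k]\\
\bm y[k]&=\bm H\bm x[k]+\bm w[k]\\
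z[k]&=\bm D\bm x[k]
\end{aligned}\right.
\end{equation}
with state $\bm x[k]\in\mathbb R^{nm}$, measurement $\bm y[k]\in\mathbb R^{m-1}$, and ensemble time deviation $z[k]\in\mathbb R$. Here
\begin{gather*}
\bm F:=A\otimes I_m,\quad \bm H:=C\otimes\overline V,\quad
\bm D:=\tfrac1mC(I_n\otimes\one_m^\tr),\\
C:=[\,1\ \ 0\ \cdots\ 0\,]\in\mathbb R^{1\times n},\quad
\overline V:=[\,I_{m-1}\ \ {-\one_{m-1}}\,],
\end{gather*}
and $A:=A_\tau$, where $\tau$ is the sampling interval and $A_t\in\mathbb R^{n\times n}$ is upper triangular with entries $t^{j-i}/(j-i)!$, $j\geq i$.
The noises $\bm v[k]$ and $\bm w[k]$ have mean zero and covariances $W:=Q\otimes I_m$ and $R:=r^2I_{m-1}$, where $r>0$ and
\[
Q:=\int_0^\tau A_t\,\mathsf{diag}(q_1^2,\ldots,q_n^2)A_t^\tr\,dt.
\]
We make the usual assumption that $\bm x[0]$ has finite second moments and that $\bm x[0],\bm v[0],\bm w[0],\bm v[1],\bm w[1],\ldots$ are pairwise uncorrelated.
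In \cite{yan} they are also Gaussian, which our theorems do not require.
All computations are taken to be exact.

Fix a deterministic initial guess $\hat{\bm x}[0]$.
The prediction $\hat{\bm x}^{\rm c}[k]$ of CKF starts from this guess and from $\bm P_0=p_0I_{nm}$, $p_0>0$, and obeys
\begin{align}
\bm L_k&=-\bm F\bm P_k\bm H^\tr(\bm H\bm P_k\bm H^\tr+R)^{-1}\label{eq:cL}\\
\bm P_{k+1}&=(\bm F+\bm L_k\bm H)\bm P_k\bm F^\tr+W\label{eq:cP}\\
\hat{\bm x}^{\rm c}[k+1]&=\bm F\hat{\bm x}^{\rm c}[k]-\bm L_k(\bm y[k]-\bm H\hat{\bm x}^{\rm c}[k]).\label{eq:cx}
\end{align}
For any prediction $\hat{\bm x}[k]$, the error of the resulting time scale is the \emph{atomic time}
\[
\TA[k]:=\bm D\bm\epsilon[k],\qquad \bm\epsilon[k]:=\bm x[k]-\hat{\bm x}[k].
\]
We denote the mean and covariance of $\bm\epsilon[0]$ by $\mu_0$ and $Q_0$. No relation between $Q_0$ and $\bm P_0$ is assumed.

\emph{Problem}: Determine how the mean and variance of $\TA[k]$ depend on the transformation matrix of the filter below, and give conditions under which no choice of this matrix improves on CKF.

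\section{Structured Kalman Filter}
We recall the filter of \cite{yan}.
For $\varGamma\in\mathbb R^{n\times n(m-1)}$, the observable state $\bm\xi_{\rm o}$ and the unobservable state $\bm\xi_{\rm\bar o}$ are defined by
\begin{equation}\label{eq:T}
\bm x=(I_n\otimes\overline V^\dagger)\bm\xi_{\rm o}
+(I_n\otimes\one_m)(\varGamma\bm\xi_{\rm o}+\bm\xi_{\rm\bar o}).
\end{equation}
Introduce the averaging and differencing matrices
\[
M:=\tfrac1mI_n\otimes\one_m^\tr,\qquad N:=I_n\otimes\overline V.
\]
Since $\overline V\one_m=0$ and $\overline V^\dagger=\overline V^\tr(\overline V\,\overline V^\tr)^{-1}$, the square linear system \eqref{eq:T} is inverted by
\begin{equation}\label{eq:coord}
N\bm x=\bm\xi_{\rm o},\qquad M\bm x=\varGamma\bm\xi_{\rm o}+\bm\xi_{\rm\bar o}.
\end{equation}
Put $\Foo:=A\otimes I_{m-1}$ and $\Ho:=C\otimes I_{m-1}$.

\subsubsection{Initialization}
Let $\hat{\bm\xi}_{\rm o}[0]$ and $\hat{\bm\xi}_{\rm\bar o}[0]$ be the coordinates of $\hat{\bm x}[0]$. Fix any positive semidefinite $\hat{\bm P}_0$, the same for all $\varGamma$.

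\subsubsection{Observable state}
For $k\geq0$, compute
\begin{align}
\hat{\bm L}_k&=-\Foo\hat{\bm P}_k\Ho^\tr(\Ho\hat{\bm P}_k\Ho^\tr+R)^{-1}\label{eq:sL}\\
\hat{\bm P}_{k+1}&=(\Foo+\hat{\bm L}_k\Ho)\hat{\bm P}_k\Foo^\tr+NWN^\tr\label{eq:sP}\\
\hat{\bm\xi}_{\rm o}[k+1]&=\Foo\hat{\bm\xi}_{\rm o}[k]-\bm u[k],\label{eq:so}
\end{align}
where $\bm u[k]:=\hat{\bm L}_k(\bm y[k]-\Ho\hat{\bm\xi}_{\rm o}[k])$ is the gain times the innovation.

\subsubsection{Unobservable state}
For $k\geq0$, compute
\begin{equation}\label{eq:su}
\hat{\bm\xi}_{\rm\bar o}[k+1]=(A\varGamma-\varGamma\Foo)\hat{\bm\xi}_{\rm o}[k]+A\hat{\bm\xi}_{\rm\bar o}[k].
\end{equation}

\subsubsection{Original coordinates}
The prediction $\hat{\bm x}[k]$ is obtained from $\hat{\bm\xi}_{\rm o}[k]$ and $\hat{\bm\xi}_{\rm\bar o}[k]$ by \eqref{eq:T}.

\section{Main Results}
We begin with the identities on which everything rests.
The product rule for $\otimes$ and $\overline V\one_m=0$ give
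\begin{gather}
\begin{aligned}
M\bm F&=AM, & \bm D&=CM,\\
N\bm F&=\Foo N,\quad & \bm H&=\Ho N,
\end{aligned}\label{eq:int}\\
M(X\otimes I_m)N^\tr=0\quad\text{for all }X\in\mathbb R^{n\times n}.\label{eq:orth}
\end{gather}
Adding $\varGamma$ times \eqref{eq:so} to \eqref{eq:su} and using \eqref{eq:coord}, we also get
\begin{equation}\label{eq:mean}
M\hat{\bm x}[k+1]=AM\hat{\bm x}[k]-\varGamma\bm u[k].
\end{equation}

We first identify CKF within the family of structured filters, which is \cite[Theorem~1]{yan}.
The proof of the main theorem, Theorem~\ref{thm:main}, does not depend on this part.

\begin{lemma}\label{lem:gain}
The gains of CKF satisfy $M\bm L_k=0$ for all $k\geq0$.
If $\hat{\bm P}_0=N\bm P_0N^\tr$, they also satisfy $N\bm L_k=\hat{\bm L}_k$.
\end{lemma}

\begin{IEEEproof}
Put $Z_k:=\bm P_kN^\tr$. By \eqref{eq:int}, equations \eqref{eq:cL} and \eqref{eq:cP} give
\begin{align*}
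\bm L_k&=-\bm FZ_k\Ho^\tr(\Ho NZ_k\Ho^\tr+R)^{-1},\\
Z_{k+1}&=(\bm F+\bm L_k\Ho N)Z_k\Foo^\tr+WN^\tr.
\end{align*}
By \eqref{eq:orth}, $MZ_0=0$ and $MWN^\tr=0$.
Multiplying both lines by $M$ shows that $MZ_k=0$ implies $M\bm L_k=0$ and then $MZ_{k+1}=0$. This proves the first claim.
Multiplying them by $N$ shows that $(N\bm L_k,NZ_k)$ obeys the recursion \eqref{eq:sL}--\eqref{eq:sP} for $(\hat{\bm L}_k,\hat{\bm P}_k)$. This proves the second.
\end{IEEEproof}

\begin{theorem}\label{thm:ckf}
Run CKF and the structured Kalman filter on \eqref{eq:model} from the same initial guess. For all $k\geq0$:
\begin{enumerate}
\item[(i)] if $\varGamma=0$, the predicted unobservable states agree, i.e., $\hat{\bm\xi}_{\rm\bar o}[k]=M\hat{\bm x}^{\rm c}[k]$;
\item[(ii)] if $\hat{\bm P}_0=N\bm P_0N^\tr$, the predicted observable states agree, i.e., $\hat{\bm\xi}_{\rm o}[k]=N\hat{\bm x}^{\rm c}[k]$.
\end{enumerate}
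If both conditions hold, then $\hat{\bm x}[k]=\hat{\bm x}^{\rm c}[k]$.
\end{theorem}

\begin{IEEEproof}
By \eqref{eq:int} and Lemma~\ref{lem:gain}, multiplying \eqref{eq:cx} by $M$ gives the recursion \eqref{eq:su} with $\varGamma=0$.
Under the condition in (ii), multiplying it by $N$ gives the recursion \eqref{eq:so}.
In each case the initial values agree by \eqref{eq:coord}.
The last claim follows from \eqref{eq:T}.
\end{IEEEproof}

\begin{remark}\label{rem:ckf}
Since $\bm D=CM$, part (i) shows that $\varGamma=0$ yields the atomic time of CKF, whatever $\hat{\bm P}_0$ is.
The conclusions of Lemma~\ref{lem:gain} are from \cite{yan}; see also \cite{yanjst}.
The fact that the covariance blocks making up $Z_k$ obey a closed recursion underlies \cite[Section~3.2]{ishizaki} and \cite[Lemma~1]{dey}.
We claim no new idea for this part.
\end{remark}

We now come to the main theorem. Write $\TA_\varGamma[k]$ for the atomic time of the structured filter with matrix $\varGamma$.

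\begin{theorem}\label{thm:main}
Consider the structured Kalman filter for \eqref{eq:model}.
For every horizon $T$ and all $\delta_1,\delta_2\geq0$, the cost
\[
J(\varGamma):=\sum_{k=0}^T\Big(\delta_1\big(\mathbb E[\TA_\varGamma[k]]\big)^2+\delta_2\mathbb V[\TA_\varGamma[k]]\Big)
\]
is convex in $\varGamma$. It is minimized by $\varGamma=0$ if
\begin{equation}\label{eq:hyp}
N\mu_0=0\quad\text{and}\quad MQ_0N^\tr=0.
\end{equation}
In particular, this is so under the assumption of \cite[Theorem~2]{yan} that $\mu_0=\hat\mu_0\otimes\one_m$ and $Q_0=\hat Q_0\otimes pI_m$, with $\hat\mu_0\in\mathbb R^n$, $\hat Q_0$ positive definite, and $p\geq0$.
\end{theorem}

\begin{IEEEproof}
Multiply the state equation by $N$ and by $M$, and subtract \eqref{eq:so} and \eqref{eq:mean}, respectively. By \eqref{eq:coord} and \eqref{eq:int},
\begin{align}
N\bm\epsilon[k+1]&=\Foo N\bm\epsilon[k]+N\bm v[k]+\bm u[k],\label{eq:eN}\\
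M\bm\epsilon[k+1]&=AM\bm\epsilon[k]+M\bm v[k]+\varGamma\bm u[k],\label{eq:eM}\\
\bm u[k]&=\hat{\bm L}_k(\Ho N\bm\epsilon[k]+\bm w[k]).\label{eq:u}
\end{align}
Sort the random inputs into two vectors,
\begin{align*}
\bm a&:=\big(M\bm\epsilon[0],\,(M\bm v[k])_{k\leq T}\big),\\
\bm b&:=\big(N\bm\epsilon[0],\,(N\bm v[k])_{k\leq T},\,(\bm w[k])_{k\leq T}\big).
\end{align*}
Equations \eqref{eq:eN} and \eqref{eq:u} form a closed recursion in which $\varGamma$ does not occur.
Hence each $\bm u[k]$, $k\leq T$, is a linear function of $\bm b$, the same for all $\varGamma$.
Since $\TA_\varGamma[k]=CM\bm\epsilon[k]$, solving \eqref{eq:eM} gives
\begin{equation}\label{eq:split}
\TA_\varGamma[k]=\TA_0[k]+\underbrace{\sum\nolimits_{j=0}^{k-1}CA^{k-1-j}\varGamma\bm u[j]}_{=:\,\Delta_\varGamma[k]},
\end{equation}
where $\TA_0[k]$ is linear in $\bm a$ and $\Delta_\varGamma[k]$ is linear in $\bm b$.

By \eqref{eq:split}, both $\mathbb E[\TA_\varGamma[k]]$ and $\TA_\varGamma[k]-\mathbb E[\TA_\varGamma[k]]$ are affine in $\varGamma$.
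Their squares are convex, and expectation preserves convexity. Thus $J$ is convex.

Now assume \eqref{eq:hyp}. Then $\mathbb E[\bm b]=0$.
The only blocks of the cross-covariance of $\bm a$ and $\bm b$ that could be nonzero are $MQ_0N^\tr$ and $MWN^\tr$, and these vanish by \eqref{eq:hyp} and \eqref{eq:orth}.
So $\Delta_\varGamma[k]$ has mean zero and is uncorrelated with $\TA_0[k]$, whence
\begin{equation}\label{eq:excess}
J(\varGamma)=J(0)+\delta_2\sum_{k=0}^T\mathbb V[\Delta_\varGamma[k]]\geq J(0).
\end{equation}
Finally, $\mu_0=\hat\mu_0\otimes\one_m$ and $Q_0=\hat Q_0\otimes pI_m$ satisfy \eqref{eq:hyp}, by $\overline V\one_m=0$ and \eqref{eq:orth}.
\end{IEEEproof}

\begin{remark}
The proof uses nothing about the gains $\hat{\bm L}_k$ except that they are deterministic and do not depend on $\varGamma$.
In particular, it does not appeal to the optimality of the Kalman filter or to whiteness of the innovations.
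Both may fail here, because $\hat{\bm P}_0$ need not be the true covariance of $N\bm\epsilon[0]$.
\end{remark}

\begin{remark}
Suppose that \eqref{eq:hyp} holds and that the initial state and the noises are jointly Gaussian.
Then $\bm a$ and $\bm b$ are independent.
By \eqref{eq:model} and \eqref{eq:int}, for $k\leq T$, $z[k]$ is an affine function of $\bm a$ that differs from $\TA_0[k]$ by a constant, and $\bm y[k]$ is an affine function of $\bm b$.
Hence every square-integrable estimate $g=g(\bm y[0],\ldots,\bm y[T])$ of $z[k]$ satisfies
\[
\mathbb V[z[k]-g]=\mathbb V[\TA_0[k]]+\mathbb V[g].
\]
In this case, by Remark~\ref{rem:ckf}, even nonlinear or noncausal processing of the measurements cannot give an atomic time with smaller variance than that of CKF.
\end{remark}

\section{Numerical Example}
We illustrate Theorem~\ref{thm:main} with an example that can be computed by hand.
Take $n=1$, $m=2$, $T=1$, and $\tau=q_1=r=\hat{\bm P}_0=\delta_1=\delta_2=1$.
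Then $\varGamma$ is a scalar and $\hat{\bm L}_0=-\frac12$.
With $s:=M\bm\epsilon[0]$ and $d:=N\bm\epsilon[0]$, we have $\TA_\varGamma[0]=s$ and
\[
\TA_\varGamma[1]=s+M\bm v[0]-\tfrac12\varGamma(d+\bm w[0]),
\]
so that
\[
J(\varGamma)=2\mathbb E[s^2]+\tfrac12-\varGamma\,\mathbb E[sd]+\tfrac14\varGamma^2\big(\mathbb E[d^2]+1\big).
\]

\subsubsection{Case 1}
Let $\mu_0=(1,1)^\tr$ and $Q_0=\frac12I_2$, so that \eqref{eq:hyp} holds.
Then $J(\varGamma)=3+\frac12\varGamma^2$, in agreement with \eqref{eq:excess}.

\subsubsection{Case 2}
Let $\mu_0=(1,0)^\tr$ and $Q_0=\frac12I_2$, so that only the condition on the mean fails.
Then $J(\varGamma)=\frac32-\frac12\varGamma+\frac34\varGamma^2$, whose minimizer is $\varGamma=\frac13$.

\subsubsection{Case 3}
Let $\mu_0=0$ and $Q_0=\mathsf{diag}(3,1)$, so that only the condition on the covariance fails.
Then $J(\varGamma)=\frac52-\varGamma+\frac54\varGamma^2$, whose minimizer is $\varGamma=\frac25$.

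\subsubsection{Discussion}
The cost is convex in all three cases.
Cases 2 and 3 show that neither condition in \eqref{eq:hyp} can simply be dropped from the optimality statement.

\section{Conclusion}
We gave a short proof of the convexity and optimality theorem of \cite{yan} for equally weighted ensembles of identical clocks, together with the comparison with CKF that accompanies it.
The transformation matrix enters the atomic time only through the linear term in \eqref{eq:split}, so the cost is convex.
When the differences of the initial errors have mean zero and are uncorrelated with their average, this term can only add variance, and \eqref{eq:excess} gives the exact cost of departing from the time scale of CKF.

\begin{thebibliography}{10}
\bibitem{zucca}
C.~Zucca and P.~Tavella, ``The clock model and its relationship with the Allan and related variances,'' \emph{IEEE Trans. Ultrason. Ferroelectr. Freq. Control}, vol.~52, no.~2, pp.~289--296, 2005.

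\bibitem{galleani}
L.~Galleani and P.~Tavella, ``Time and the Kalman filter,'' \emph{IEEE Control Syst. Mag.}, vol.~30, no.~2, pp.~44--65, 2010.

\bibitem{brown}
K.~R. Brown, ``The theory of the GPS composite clock,'' in \emph{Proc. ION GPS-91}, 1991.

\bibitem{greenhall}
C.~A. Greenhall, ``A review of reduced Kalman filters for clock ensembles,'' \emph{IEEE Trans. Ultrason. Ferroelectr. Freq. Control}, vol.~59, no.~3, pp.~491--496, 2012.

\bibitem{yan}
Y.~Yan, T.~Kawaguchi, Y.~Yano, Y.~Hanado, and T.~Ishizaki, ``Structured Kalman filter for time scale generation in atomic clock ensembles,'' arXiv:2305.05894, 2023.

\bibitem{yanjst}
Y.~Yan, T.~Kawaguchi, Y.~Yano, Y.~Hanado, and T.~Ishizaki, ``Relations between generalized JST algorithm and Kalman filtering algorithm for time scale generation,'' arXiv:2308.12548, 2023.

\bibitem{ishizaki}
T.~Ishizaki, T.~Kawaguchi, Y.~Yano, and Y.~Hanado, ``Explicit ensemble mean clock synchronization for optimal atomic time scale generation,'' arXiv:2504.15540, 2025.

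\bibitem{dey}
P.~Dey, T.~Kawaguchi, Y.~Yano, Y.~Hanado, and T.~Ishizaki, ``Explicit ensemble mean synchronization for time scale generation with mixed atomic clock ensembles,'' arXiv:2605.24419, 2026.

\bibitem{goodwin}
G.~C. Goodwin and R.~H. Middleton, ``The class of all stable unbiased state estimators,'' \emph{Syst. Control Lett.}, vol.~13, pp.~161--163, 1989.

\bibitem{lehmann}
E.~L. Lehmann and H.~Scheff\'e, ``Completeness, similar regions, and unbiased estimation: Part~I,'' \emph{Sankhy\=a}, vol.~10, pp.~305--340, 1950.
\end{thebibliography}

\end{document}
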